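# Hubs, Cliques and the Spectral Edges of the Hollowed Gram Matrix of High-Dimensional Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral methods for the Bipartite Stochastic Block Model (BiSBM) with $n_1\ll n_2$ use the hollowed Gram matrix $B=\mathcal H(AA^\top)$. We ask where its uninformative eigenvalues lie at the sparsity of exact recovery. We locate the outliers at both edges to first order, for any diverging aspect ratio and a connectivity matrix of any rank. They are in one-to-one correspondence with two kinds of vertices. A row of high degree creates a pair of opposite eigenvalues, while a column of high degree creates a single positive one. Let $d=n_1n_2p_{max}^2$ and suppose that $n_1p_{max}\to0$. We deduce that $\|B-\mathbb EB\|\lesssim\sqrt d$ if and only if $\sqrt d\,\log(n_2/n_1)\gtrsim\log n_1$. In particular, the concentration inequality of Braun (2023) fails on part of its stated range: for $d\asymp\log n_1$ and $n_2\asymp n_1\log^2n_1$, the norm is $(\frac23+o(1))\log n_1/\log\log n_1$. We also compute the limit of the norm throughout the critical window $\log(n_2/n_1)\asymp\sqrt{\log n_1}$.

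## 1 Introduction

A standard way to cluster the small side of an unbalanced bipartite graph is to delete the diagonal of $AA^\top$ and compute the leading eigenvectors of the resulting matrix $B$. The informative eigenvalues of $B$ have order $d=n_1n_2p_{max}^2$. The other eigenvalues control the perturbation bounds and determine which rules for choosing the rank are valid.

The matrix $B$ is the adjacency matrix of a multigraph with degrees of order $d$. It is tempting to compare it with an Erdős–Rényi graph, whose noise has norm $O(\sqrt d)$ once $d\gtrsim\log n_1$. Theorem 1 of Braun (2023) states this bound for $B$ whenever $n_2\gtrsim n_1\log^2n_1$. However, $B$ is a sum of cliques, one for each column of $A$. Testing against a column with $k$ ones gives
$$\|B-\mathbb EB\|\ge(k-1)(1-n_2p_{max}^2),$$
and a few columns can have many ones even when most are empty. *How unbalanced must the graph be for the extreme eigenvalues of $B$ to ignore these cliques, and where are those eigenvalues otherwise?*

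We answer both questions. At $d\asymp\log n_1$, the required aspect ratio is $\exp(\Theta(\sqrt{\log n_1}))$, which exceeds every power of $\log n_1$.

### 1.1 Main contributions

- We attach an explicit location to every row and column of $A$, and prove that these locations give the extreme uninformative eigenvalues of $B$, with multiplicity (Theorem 1).
- We obtain the order of $\|B-\mathbb EB\|$ and the exact range in which it is $O(\sqrt d)$ (Theorem 2). This disproves Theorem 1 of Braun (2023) as stated (Corollary 1).
- For communities with equal expected degrees, we compute both edges in the critical window and find the sharp condition for the absence of outliers (Corollary 2).

### 1.2 Related work

**Hollowed Gram matrices.** Diagonal deletion for the BiSBM was studied by Florescu and Perkins (2016) and Cai et al. (2021). Under the sparsity lower bound used below, Ndaoud et al. (2022, Proposition 1) bound the hollowed noise by $\sqrt{(1+n_1\log n_1/n_2)\,d\log n_1}$. The bound of Braun and Tyagi (2023) has order $\log n_1$ when $d\asymp\log n_1$, and Braun (2023) aims to reduce it to $\sqrt{\log n_1}$. The recent guarantees of Qing (2026) require denser graphs. None of these works identifies the limits of the spectral edges.

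**Outliers of sparse random matrices.** For Erdős–Rényi graphs of logarithmic degree, Alt et al. (2021) matched the outliers with the vertices of large degree, and Tikhomirov and Youssef (2021) independently found the extreme ones. In the homogeneous case our row locations reduce to their formula. Dumitriu and Zhu (2024) bound the extreme singular values of $A-\mathbb EA$. Dumitriu et al. (2025) describe its outliers through the degrees on both sides, for a homogeneous graph of bounded aspect ratio. These results on singular values do not transfer to $B$. When $n_1p_{max}\to0$, the deleted diagonal alone fluctuates by $\sqrt{n_2p_{max}}\gg\sqrt d$.

**Techniques.** Our path counting follows Benaych-Georges et al. (2020). Matrix-valued Ihara–Bass formulas appear in Bordenave and Collins (2019), and non-backtracking walks for long matrices in Stephan and Zhu (2024). From Alt et al. (2021) we take two ideas: dominating the noise by a diagonal matrix of degrees, and pruning the graph to separate atypical vertices. The cutting argument of Section 4.3 is a discrete form of IMS localization for Schrödinger operators. The additional ingredients are a reweighting of each column that handles the dependence within a clique (Lemma 4), and a local inequality that treats hubs and cliques together.

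### 1.3 Notations

We write $\mathcal H(M)=M-\operatorname{diag}(M)$. The eigenvalues of a symmetric matrix are $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$, and $\preceq$ is the semidefinite order. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Absolute values, as well as products, inverses and inequalities of vectors, are entrywise. The symbols $\lesssim,\gtrsim,\asymp$ hide constants. Limits are taken as $n_1\to\infty$, and w.h.p. means with probability $1-o(1)$. In the proofs, $n=n_1$ and $p=p_{max}$.

## 2 Model and description of the outliers

### 2.1 The Bipartite Stochastic Block Model (BiSBM)

The rows $[n_1]$ are partitioned into communities $\mathcal C_1,\dots,\mathcal C_K$, and the columns $[n_2]$ into $\mathcal C'_1,\dots,\mathcal C'_L$. The entries $A_{il}$ are independent Bernoulli variables, of mean $p_{il}=\Pi_{aa'}$ for $i\in\mathcal C_a$ and $l\in\mathcal C'_{a'}$. Put
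$$P=\mathbb EA,\qquad X=A-P,\qquad B=\mathcal H(AA^\top),\qquad W=\mathcal H(XX^\top),$$
$$d=n_1n_2p_{max}^2,\qquad \mu=n_1p_{max},\qquad k_l=\sum_iA_{il},\qquad \Delta_i=\sum_jB_{ij}.$$

**Assumption 1 (Fixed profile).** We have $\Pi=p_{max}\Pi^0$, where $\Pi^0$ is a fixed matrix of rank $r$, with largest entry $1$ and no zero row. Moreover $|\mathcal C_a|/n_1\to\alpha_a>0$ and $|\mathcal C'_{a'}|/n_2\to\alpha'_{a'}>0$.

**Assumption 2 (High dimension and sparsity).** We have
$$n_2/n_1\to\infty,\qquad \min(d,\,n_2p_{max})\gtrsim\log n_1,\qquad d=n_1^{o(1)}.$$

**Remark 1.** The middle condition is, up to constants, the exact recovery condition of Ndaoud et al. (2022). The transitions studied here occur at $d\lesssim\log^2n_1$, well within the last condition. We will often use $\mu=\sqrt{dn_1/n_2}=o(\sqrt d)$.

### 2.2 Outlier locations

Let $S_{ab}=\alpha_b\sum_{a'}\alpha'_{a'}\Pi^0_{aa'}\Pi^0_{ba'}$. Then $S_{aa}>0$, and $\sum_{j\in\mathcal C_b}\mathbb EB_{ij}=(1+o(1))dS_{ab}$ for $i\in\mathcal C_a$. The edge of the bulk will be
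$$z_*=\min_{u\in(0,\infty)^K}\max_a\Big(\frac1{u_a}+d(Su)_a\Big),$$
which is a fixed multiple of $\sqrt d$. For $z\ge z_*$, let $g(z)$ be the smallest positive solution of
$$1/g+dSg=z\mathbf 1.\tag{2.1}$$
Its existence is part of Lemma 1. These are the usual edge formula (Lehner, 1999) and quadratic vector equation (Ajanki et al., 2019). We also view $g(z)$ as a vector of $\mathbb R^{n_1}$ that is constant on communities.

The **location** of a row $i$ and of a column $l$ are
$$\eta(i)=\min\{z\ge z_*:(Bg(z))_i\le z\},\qquad \eta(l)=\min\{z\ge z_*:(A^\top g(z))_l\le1\}.$$
Let $\eta_1^+\ge\eta_2^+\ge\cdots$ list the locations of all rows and columns. Let $\eta_1^-\ge\eta_2^-\ge\cdots$ list those of the rows only. Finally, define $k_*>\mu$ and two scales by
$$k_*\log(k_*/\mu)=\log n_1,\qquad \Lambda_+=\max(\sqrt d,k_*),\qquad \Lambda_-=\sqrt d .$$
If $k_*\ge\sqrt d$, then $k_*/\mu\to\infty$ and so $k_*=o(\log n_1)$. Hence $\Lambda_+=o(d)$ in all cases.

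**Remark 2.** Call the model *regular* if all row sums of $dS$ equal the same number $\bar d$. Let $\phi(x)=x+1/x$ for $x\ge1$, and $\phi(x)=2$ for $x\le1$. In a regular model, $g(z)=\theta^{-1}\mathbf 1$, where $z=\theta+\bar d/\theta$ and $\theta\ge\sqrt{\bar d}$. Therefore $z_*=2\sqrt{\bar d}$ and
$$\eta(i)=\sqrt{\bar d}\;\phi\Big(\sqrt{(\Delta_i/\bar d-1)_+}\Big),\qquad \eta(l)=\sqrt{\bar d}\;\phi\big(k_l/\sqrt{\bar d}\big).\tag{2.2}$$
The second expression is the outlier of a Wigner matrix with a spike of size $k_l$ (Féral and Péché, 2007).

## 3 Main results

Assumptions 1 and 2 are in force throughout. Our first result matches eigenvalues with vertices.

**Theorem 1.** *For every fixed $c\in(0,1)$,*
$$\max_{j\le n_1^{1-c}}\Big(|\lambda_j(W)-\eta_j^+|+|\lambda_{r+j}(B)-\eta_j^+|\Big)=o_P(\Lambda_+),$$
$$\max_{j\le n_1^{1-c}}\Big(|\lambda_j(-W)-\eta_j^-|+|\lambda_j(-B)-\eta_j^-|\Big)=o_P(\Lambda_-).$$
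*For every $\varepsilon>0$ there is $c>0$ such that, w.h.p., at most $n_1^{1-c}$ of the $\eta_j^\pm$ exceed $z_*+\varepsilon\Lambda_\pm$. If $\mu\to0$, then $W$ may be replaced by $B-\mathbb EB$.*

Only the upper edge feels the columns, and the two edges can have different orders.

**Theorem 2.**

1. *W.h.p., $\lambda_1(W)\asymp\lambda_{r+1}(B)\asymp\sqrt d+k_*$ and $\lambda_1(-W)\asymp\lambda_1(-B)\asymp\sqrt d$.*
2. *Suppose that $k_*/\sqrt d\to\infty$. For fixed $s\in[0,1)$ and $j=\lfloor n_1^s\rfloor$, both $\lambda_j(W)$ and $\lambda_{r+j}(B)$ equal $(1-s+o_P(1))k_*$.*
3. *Suppose that $\mu\to0$. Then $\|B-\mathbb EB\|=O_P(\sqrt d)$ if and only if $\sqrt d\,\log(n_2/n_1)\gtrsim\log n_1$.*

**Corollary 1.** *If $d\asymp\log n_1$ and $n_2\asymp n_1\log^an_1$ for a fixed $a>1$, then*
$$\|B-\mathbb EB\|=\Big(\frac2{a+1}+o_P(1)\Big)\frac{\log n_1}{\log\log n_1}.$$

**Remark 3.** For $a\ge2$, Theorem 1 in the arXiv text of Braun (2023) would give $O(\sqrt{\log n_1})$. Its proof begins by bounding all column degrees by $C\sqrt{\log n_1}$. That step applies a Gaussian tail bound to a binomial variable in its Poisson range. The recovery guarantees of that paper are derived from this theorem, but we do not claim that they are false. The true norm is still $o(d)$.

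**Corollary 2.** *Consider a regular model with*
$$\frac{\bar d}{\log n_1}\to\rho\in(0,\infty),\qquad \frac{\log(n_2/n_1)}{\sqrt{\log n_1}}\to\omega\in(0,\infty].$$
*Let $\tau>1$ solve $\tau\log\tau-\tau+1=1/\rho$. Then, in probability,*
$$\frac{\|B-\mathbb EB\|}{\sqrt{\bar d}},\ \frac{\lambda_{r+1}(B)}{\sqrt{\bar d}}\ \longrightarrow\ \phi\Big(\max\Big\{\sqrt{\tau-1},\ \frac2{\omega\sqrt\rho}\Big\}\Big),\qquad \frac{\lambda_{n_1}(B)}{\sqrt{\bar d}}\ \longrightarrow\ -\phi\big(\sqrt{\tau-1}\big).$$
*In particular, the first limit equals $2$ if and only if $\rho\ge1/(\log4-1)$ and $\rho\,\omega^2\ge4$.*

**Remark 4 (Choosing the rank).** In the regime of Corollary 1, Theorem 2 shows that $n_1^{1-o(1)}$ eigenvalues of $B$ exceed $C\sqrt d$, and also $C|\lambda_{n_1}(B)|$, for any constant $C$. Neither threshold estimates $r$. The eigengap rule of Braun's `AdaSpec`, with threshold $d/\log\log n_1\asymp k_*$, does select $r$ w.h.p. Indeed, the gaps of index $r+1,\dots,K$ are $o_P(k_*)$, whereas $\lambda_r(B)\gtrsim d$ by Section 4.5.

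## 4 Proof of Theorem 1

We cut the graph at a bounded distance from its atypical vertices. Far from them we use a non-backtracking estimate. Near them the graph is almost a forest, and we argue deterministically.

### 4.1 Notations and preliminary results

Set $g^{(0)}=0$ and $g_a^{(t+1)}(z)=1/(z-d(Sg^{(t)}(z))_a)$. The value is $+\infty$ if the denominator is not positive, and $0\cdot\infty=0$.

**Lemma 1.**

*(a) On $[z_*,\infty)$, $g$ exists and is continuous, $zg(z)$ is nonincreasing, and $1\le zg_a(z)\le1+Cd/z^2$. Moreover $zg^{(t)}(z)\uparrow zg(z)$ uniformly in $z\ge z_*$ and in $n$.*

*(b) For $\varepsilon\in(0,1)$ there are $a,t$, independent of $n$, with $g_a^{(t)}((1-\varepsilon)z_*)=\infty$.*

*(c) For $z>z_*$, the spectral radius of $\operatorname{diag}(g(z))^2dS$ is at most $z_*/z$.*

*Proof.* With $w=d/z^2$, the vector $h^{(t)}=zg^{(t)}$ satisfies $h_a^{(t+1)}=\sum_{q\ge0}(w(Sh^{(t)})_a)^q$. It is thus a power series in $w$ whose coefficients are nonnegative, independent of $n$ and nondecreasing in $t$.

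By induction, any $u>0$ with $1/u+dSu\le z\mathbf 1$ dominates every $g^{(t)}$. Conversely, a finite limit of $g^{(t)}$ solves (2.1). The minimum defining $z_*$ is attained because $S_{aa}>0$. So the limit is finite exactly when $z\ge z_*$, and it is then the smallest solution.

Part (a) follows from the convergence of the limiting series at $w=d/z_*^2$. For (b), some coordinate $a$ diverges. Since $S_{aa}>0$, its denominator eventually becomes nonpositive. For (c), the positive vector $v=g(z_*)-g(z)$ satisfies
$$v=g(z)g(z_*)\big((z-z_*)\mathbf 1+dSv\big)\ge(z/z_*)\,g(z)^2\,dSv.\qquad\square$$

Fix a sign $\sigma\in\{+,-\}$ and write $\Lambda=\Lambda_\sigma$. Fix $\varepsilon\in(0,1)$, and then a small $\delta>0$ and a large integer $R$. Constants denoted by $C$ depend only on the assumptions. Constants in $O(\cdot)$ may depend on $\varepsilon$, but not on $\delta$ or $R$. Terms $o(\cdot)$ are taken with all three parameters fixed.

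A column is **heavy** if $k_l>\delta\Lambda$, and **light** otherwise. Let $B^\circ$ and $W^\circ$ be the versions of $B$ and $W$ formed from the light columns. Put $\Delta_{ib}=\sum_{j\in\mathcal C_b}B_{ij}$. We **mark** each row $i\in\mathcal C_a$ such that $|\Delta_{ib}-dS_{ab}|>\delta d$ for some $b$. If $\sigma=+$, we also mark the heavy columns.

Let $\mathcal D_0$ consist of the marked rows and the rows adjacent to a marked column. Obtain $\mathcal D_{t+1}$ by adding to $\mathcal D_t$ all rows that share a column with one of its rows. Let $\mathcal F$ be the bipartite graph formed by $\mathcal D_R$ and all edges at these rows.

**Lemma 2.** *There are constants $c_0>0$ and $J$, depending on $\delta$, such that the following hold w.h.p.*

*(a) For all $i,l$: $\Delta_i\le Cd$, $\sum_{l'}A_{il'}\le Cn_2p$, and $k_l\le2\Lambda_+=o(d)$.*

*(b) $\max_i\sum_{l\text{ heavy}}A_{il}k_l=o(d)$.*

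*(c) There are at most $n^{1-c_0}$ marked vertices, and $|\mathcal D_R|\le n^{1-c_0}$.*

*(d) Each component of $\mathcal F$ has at most $J$ marked vertices and at most one cycle.*

*(e) For all but $o(n)$ rows, the ball of radius $2R+2$ is a tree without marked vertices.*

The proof is in Appendix A. We record two consequences. First, Lemmas 1(a) and 2(a) give
$$\eta_1^\sigma\le C\Lambda.\tag{4.1}$$
Second, the entries of $B-W$ and $B^\circ-W^\circ$ are at most $Cn_2p^2=Cd/n$ in absolute value. So for fixed $c>0$, uniformly over unit vectors $x$ supported on at most $n^{1-c}$ rows,
$$\|(B-W)x\|+\|(B^\circ-W^\circ)x\|\le Cd\,n^{-c/2}=o(1).\tag{4.2}$$

### 4.2 A matrix inequality for the light columns

**Lemma 3.** *For each $l$, let $V_l$ be a symmetric matrix with zero diagonal that depends only on column $l$ of $A$. Assume that $\|V_l\|\le1/2$ and $|V_l(i,j)|\le\gamma|X_{il}X_{jl}|$, where $\gamma=o(1)$ is deterministic. Put $T_\nu(i,j)=\sum_l|\mathbb E[V_l(i,j)^\nu]|$. If $\|T_1\|\le\beta$ and $\|T_2\|\le\beta^2$ for a constant $\beta\in(0,1)$, then w.h.p.*
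$$\sum_lV_l(I+V_l)^{-1}\preceq I.$$

*Proof.* **Step 1.** Let $m=\lceil2\log n/\log(1/\beta)\rceil$. Let $N_l$ be the sum of $V_{l_1}\cdots V_{l_m}$ over the sequences with distinct consecutive terms and $l_m=l$. Put $N=\sum_lN_l$.

Suppose that the conclusion fails. By continuity, there are $t\in(0,1]$ and a unit vector $y$ with $y=\sum_ly_l$, where $y_l=tV_l(I+tV_l)^{-1}y$. Then $y_l=tV_l\sum_{l'\ne l}y_{l'}$. Iterating gives $y=t^m\sum_lN_l(y-y_l)$, and therefore
$$1\le\|N\|+2\Big(\sum_l\|N_l\|^2\Big)^{1/2}\Big(\sum_l\|V_l\|^2\Big)^{1/2}.$$
We have $\mathbb E\sum_l\|V_l\|_F^2=\mathbf 1^\top T_2\mathbf 1\le n$ and $\beta^{2m}\le n^{-4}$. By Markov's inequality, it suffices to prove
$$\mathbb E\|N\|_F^2+\mathbb E\sum_l\|N_l\|_F^2\le n^{1+o(1)}\beta^{2m}.\tag{4.3}$$

**Step 2.** Consider walks $(i_0,l_1,i_1,\dots,l_m,i_m)$ with $i_{t-1}\ne i_t$ and $l_t\ne l_{t+1}$, weighted by $\prod_tV_{l_t}(i_{t-1},i_t)$. Each of the two terms in (4.3) is at most the sum, over pairs of walks with the same endpoints, of the absolute value of the expected product of their weights.

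Let $h\le4m$ be the cycle rank of the union of the two walks. Every vertex other than the endpoints has degree at least $2$. Hence there are at most $2h$ vertices of degree at least $3$, and their degrees sum to at most $6h$.

Call *nodes* the endpoints, the vertices of degree at least $3$, and the rows adjacent to a column of degree at least $3$. There are at most $8h+2$ nodes. They are joined by *links* of two kinds: single edges at a column node, and *chains*, which are paths between row nodes with no node inside. The number of links is the number of nodes plus $h-1$, hence at most $9h+1$. Since the walks do not backtrack, they split into *moves*. A move crosses a whole chain or passes through a column node.

**Step 3.** The expectation factors over columns. The entries of $T_\nu$ are at most $4\gamma^\nu d/n$. For large $n$ we also have $\|T_\nu\|\le\beta^\nu$, since $T_\nu\le\gamma^{\nu-2}T_2$ entrywise for $\nu\ge2$. After summing over its inner labels, a chain with $q$ columns that is crossed $\nu$ times contributes at most
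$$\max_{i,j}(T_\nu^q)_{ij}\le\frac{16d^2}n\Big(\frac\gamma\beta\Big)^\nu\beta^{\nu q}.$$
For $q\ge2$, this uses $(T_\nu^q)_{ij}\le\|T_\nu e_i\|\|T_\nu e_j\|\|T_\nu\|^{q-2}$. A column node of degree $s$ with $\nu$ passages contributes at most
$$n_2\gamma^\nu(2p)^s=\frac{2^sd\mu^{s-2}}{n^{s-1}}\gamma^\nu\le n\Big(\frac{16d^2}n\Big)^s\Big(\frac\gamma\beta\Big)^\nu\beta^\nu .$$
Each row node has at most $n$ labels. An unlabelled pair of walks with $w$ moves therefore contributes at most
$$n^{1-h}(16d^2)^{9h+1}(\gamma/\beta)^w\beta^{2m}.$$

There are at most $(Cm)^{C(h+1)}$ choices for the nodes, links, chain lengths and starting point. Each move has at most $(18h+2)^2$ choices, and
$$\sum_{w=1}^{2m}\big((18h+2)^2\gamma/\beta\big)^w\le2m\exp\big(4m(18h+2)\sqrt{\gamma/\beta}\big).$$
Since $m\asymp\log n$, $\gamma\to0$ and $d=n^{o(1)}$, the total is at most $n\beta^{2m}\sum_{h\ge0}n^{-h+(h+1)o(1)}$, with $o(1)$ uniform in $h$. This proves (4.3). $\square$

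**Lemma 4.** *Let $z\in[z_*+\varepsilon\Lambda,C\Lambda]$ be deterministic and let $g=g(z)$. If $\delta$ is small enough, then w.h.p.*
$$\sigma W^\circ\preceq\operatorname{diag}(1/g+Bg)+O(\delta)\Lambda I.$$

*Proof.* **Step 1.** Put $\gamma_0=\|g\|_\infty=O(1/\Lambda)$. For a heavy column, let $V_l=0$. For a light column, let $y_i=\sqrt{g_i}X_{il}$ and define
$$U_l=\sigma\mathcal H(yy^\top),\qquad s_{ij}=\sum_{t\ne i,j}y_t^2,\qquad V_l(i,j)=\frac{U_l(i,j)}{1-\sigma s_{ij}}.$$
Both $\|y\|^2$ and the row sums of $|U_l|$ are at most $\gamma_0(k_l+\mu)=O(\delta)$. Hence $|V_l|\le2|U_l|$ and $\|V_l\|\le1/2$.

The denominator does not involve $A_{il}$ or $A_{jl}$. Conditionally on the other entries of the column, $V_l(i,j)$ is therefore centered, unless those entries contain more than $\delta\Lambda-2$ ones. That event has probability at most $e^{2-\delta\sqrt d}$ for large $n$, because $\mu=o(\sqrt d)$. Thus $\|T_1\|\le8\gamma_0d\,e^{2-\delta\sqrt d}=o(1)$.

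Next, $T_2(i,j)\le(1+O(\delta))g_ig_j(PP^\top)_{ij}$. Lemma 1(c) gives $\|T_2\|\le(1+O(\delta))z_*/z$, which is bounded away from $1$ for small $\delta$. So Lemma 3 applies with $\gamma=2\gamma_0$.

**Step 2.** Fix a light column and drop its index. Let $D$ be the diagonal part of $VU$, and let $F=(I+V)(I+D-U)-I$. Then $F_{ii}=0$. For $i\ne j$, expanding the product gives
$$F_{ij}=U_{ij}\bigg[\frac{D_{jj}}{1-\sigma s_{ij}}+\sigma\sum_{t\ne i,j}y_t^2\Big(\frac1{1-\sigma s_{ij}}-\frac1{1-\sigma s_{it}}\Big)\bigg].$$
Since $D_{jj}=O(\delta\gamma_0)$ and $|s_{ij}-s_{it}|\le\gamma_0$, we get $|F|\le O(\delta\gamma_0)|U|$. By the definition of $F$,
$$V(I+V)^{-1}=U-D+E,\qquad E=(I+V)^{-1}F.$$
This identity shows that $E$ is symmetric. The Neumann series gives
$$|E|\mathbf 1\le O(\delta\gamma_0)\,|U|\sum_{q\ge0}(2|U|)^q\mathbf 1\le O(\delta\gamma_0)\,|U|\mathbf 1.$$

**Step 3.** By Lemma 2(a),
$$\sum_{l\text{ light}}(|U_l|\mathbf 1)_i\le\gamma_0\sum_l\sum_{j\ne i}(A_{il}+p)(A_{jl}+p)\le C\gamma_0d.$$
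Hence $\|\sum_lE_l\|=O(\delta\gamma_0^2d)=O(\delta)$. Using $X_{il}^2\le A_{il}+p^2$, we also get
$$\sum_{l\text{ light}}D_l(i,i)\le(1+O(\delta))g_i(Bg)_i+o(1)=g_i(Bg)_i+O(\delta).$$
Lemma 3 now yields $\sum_lU_l\preceq I+\operatorname{diag}(g\,Bg)+O(\delta)I$. Multiply on both sides by $\operatorname{diag}(g)^{-1/2}$ and use $1/g_i\le z\le C\Lambda$. $\square$

### 4.3 Upper bound

Take $z$, $g$ and $\gamma_0$ as in Lemma 4. Let $\mathcal V$ be the subspace defined by one constraint for each marked vertex whose location exceeds $z-\varepsilon\Lambda$. The constraint is $x_i=0$ for a row $i$, and $\sum_iA_{il}x_i=0$ for a column $l$.

Set $(B',W')=(B,W)$ if $\sigma=+$, and $(B',W')=(B^\circ,W^\circ)$ if $\sigma=-$. By Lemma 2(b), each row meets $o(\sqrt d)$ heavy columns. Since $\mathcal H(xx^\top)\succeq-\operatorname{diag}(x^2)$, we have in both cases
$$\sigma W\preceq\sigma W'+o(\Lambda)I.\tag{4.4}$$

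**Step 1 (Far from the marked vertices).** For an unmarked row, (2.1) gives
$$1/g_i+(Bg)_i\le z+K\delta d\gamma_0=z+O(\delta)\Lambda.\tag{4.5}$$
Let $x$ vanish on $\mathcal D_0$. If $\sigma=+$, the heavy columns contribute to $x^\top Wx$ at most
$$\sum_{l\text{ heavy}}\Big(\sum_ip_{il}x_i\Big)^2\le n^{-c_0}\mu^2\|x\|^2=o(\|x\|^2).$$
For either sign, Lemma 4 therefore gives
$$\sigma x^\top W'x\le(z+O(\delta)\Lambda)\|x\|^2.\tag{4.6}$$

**Step 2 (Near the marked vertices).** We claim that every $x\in\mathcal V$ supported on $\mathcal D_R$ satisfies
$$x^\top B'x\le(z+O(\delta)\Lambda)\|x\|^2.\tag{4.7}$$
The same bound then holds for $\sigma x^\top B'x$, because for $\sigma=-$ we can apply (4.7) to $|x|\in\mathcal V$.

By Lemma 2(d), we can orient $\mathcal F$ so that each vertex has at most one outgoing edge. The *children* of a column are the rows pointing to it. Its remaining neighbour in $\mathcal F$, if there is one, is its *parent*. Put $\tilde g_j=g_j/\delta$ for marked rows and $\tilde g_j=g_j$ otherwise. Let $s_l$ be the sum of $\tilde g_j$ over the children of $l$, so that
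$$s_l\le(A^\top g)_l+J\gamma_0/\delta=(A^\top g)_l+o(1).$$

A column used in $B'$ contributes $(\sum_jA_{jl}x_j)^2-\sum_jA_{jl}x_j^2$ to the quadratic form. There are three cases.

- If $l$ carries a constraint, its contribution is nonpositive.
- If $l$ is light, then $s_l=O(\delta)$.
- If $l$ is heavy and carries no constraint, then $\eta(l)\le z-\varepsilon\Lambda$. As $zg(z)$ is nonincreasing, $s_l\le1-\varepsilon\Lambda/z+o(1)$, which is bounded away from $1$. Each component has at most $J$ such columns.

In the last two cases, the Cauchy–Schwarz inequality with weights $1-s_l$ and $\tilde g_j$ bounds the contribution by
$$\frac{s_l}{1-s_l}\,x_i^2+\sum_{j\text{ child of }l}\frac{x_j^2}{\tilde g_j}.$$
Here $i$ is the parent, and the first term is absent if there is none. Each row is a child of at most one column. After summing over $l$, the coefficient of $x_i^2$ is thus at most
$$1/\tilde g_i+(1+O(\delta))\big((Bg)_i+J\gamma_0/\delta\big)+O(J)\le1/\tilde g_i+(Bg)_i+O(\delta)\Lambda.$$
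For an unmarked row, apply (4.5). For a marked row with $x_i\ne0$, we have $(Bg)_i\le z$ and $1/\tilde g_i\le\delta z$. This proves (4.7).

**Step 3 (Cutting).** Let $x\in\mathcal V$ be a unit vector. Choose $1\le t<R$ so that its restrictions $u$ to $\mathcal D_t\setminus\mathcal D_{t-1}$ and $v$ to $\mathcal D_{t+1}\setminus\mathcal D_t$ satisfy $\|u\|^2+\|v\|^2\le2/(R-1)$. Write $x=x'+x''$, where $x'$ is the restriction of $x$ to $\mathcal D_t$.

The constraints involve only $\mathcal D_0$, so $x'$ and $|u|+|v|$ belong to $\mathcal V$. By (4.7),
$$2|x'^\top B'x''|=2|u^\top B'v|\le(|u|+|v|)^\top B'(|u|+|v|)=O(\Lambda/R).$$
By (4.2), we may replace $W'$ by $B'$ in every term containing $x'$. Combining this with (4.4), (4.6) and (4.7), we obtain
$$\sigma x^\top Wx\le z+O(\delta+1/R)\Lambda\le z+\varepsilon\Lambda$$
for $\delta$ small and $R$ large.

**Step 4.** If $\eta_j^\sigma\le z-\varepsilon\Lambda$, then $\mathcal V$ has codimension less than $j$, so $\lambda_j(\sigma W)\le z+\varepsilon\Lambda$. Apply this to $z=z_*+q\varepsilon\Lambda$ for $q=1,2,\dots$. By (4.1), a bounded number of values of $q$ suffices. Hence w.h.p.
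$$\lambda_j(\sigma W)\le\eta_j^\sigma+3\varepsilon\Lambda\qquad\text{for all }j\le n.\tag{4.8}$$

### 4.4 Lower bound

For small $\delta$, equation (2.1) at $z_*$ shows that every unmarked row has location $z_*$. Lemma 1(a) shows that every light column has location at most $z_*+\varepsilon\Lambda$. So each $\eta_j^\sigma>z_*+\varepsilon\Lambda$ belongs to a marked vertex. With Lemma 2(c), this proves the counting assertion of Theorem 1.

We now show that w.h.p., for every $j\le n^{1-c}$, there is a $j$-dimensional space $\mathcal U_j$ on which
$$\sigma x^\top Bx\ge(\eta_j^\sigma-C\varepsilon\Lambda)\|x\|^2.\tag{4.9}$$
This space will be supported on at most $n^{1-c'}$ rows, for a constant $c'>0$.

**Step 1 (Pruning).** Delete at most $J$ edges from each component of $\mathcal F$ to obtain a forest with at most one marked vertex per tree. Let $\hat B$ be its hollowed Gram matrix. Deleting an edge at column $l$ changes that matrix by a star of norm at most $\sqrt{k_l}$. So $\hat B$ differs from the restriction of $B$ to $\mathcal D_R$ by $o(\sqrt d)$ in norm.

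Let $v$ be marked, with $\eta:=\eta(v)>z_*+\varepsilon\Lambda$, and root its tree at $v$. Generation $0$ is $\{v\}$ if $v$ is a row, and the set of neighbours of $v$ if it is a column. The *offspring* of a row $i$ are the rows two levels below it that are reached through a light column. We keep generations $0,\dots,R$.

A row $i$ of generation $t<R$ lies in $\mathcal D_t$. By Lemma 2(a,b), it has at least $\Delta_{ib}-o(d)$ offspring in $\mathcal C_b$. If $i\in\mathcal C_a$ and $i\neq v$, then $i$ is unmarked. It then has at least $q^2dS_{ab}$ offspring in $\mathcal C_b$, where $q=1-C\delta$.

Let $M_v$ be the adjacency matrix of the offspring relation. If $v$ is a column, add to it the all-ones matrix on generation $0$. On the kept rows, $\hat B-M_v$ is block diagonal. Its blocks are cliques of siblings from a light column, together with $-I$ on generation $0$ if $v$ is a column. Its norm is thus at most $\delta\Lambda$.

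**Step 2 (One eigenvalue per vertex).** Suppose that $qz>\lambda_1(M_v)$ for some $z>0$. Let $G_i$ be the $(i,i)$ entry of the resolvent at $qz$ of the offspring tree rooted at $i$. Schur's formula gives
$$1/G_i=qz-\sum_{j\text{ offspring of }i}G_j>0.$$
By induction on $t$, every unmarked row $i\in\mathcal C_a$ of generation at most $R-t$ satisfies
$$g_a^{(t)}(z)\le qG_i<\infty.\tag{4.10}$$

Take $z=\eta-\varepsilon\Lambda>z_*$. By Lemma 1(a) and (4.1), for large $R$ we have $g^{(R-1)}(z)\ge(1+\varepsilon/C)g(\eta)$. Since $\eta>z_*$, the inequality defining $\eta$ is an equality. If $v$ is a row, this gives
$$qz>\sum_{j\text{ offspring of }v}G_j\ge(1+\varepsilon/C)\big(\eta-o(\sqrt d)\big)>\eta,$$
which is false. If $v$ is a column, the positivity of $qzI-M_v$ gives
$$1>\sum_{j\text{ in generation }0}G_j\ge(1+\varepsilon/C)\big(1-J\|g(\eta)\|_\infty\big)>1,$$
which is false as well. Therefore $\lambda_1(M_v)\ge q(\eta-\varepsilon\Lambda)$.

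If $\sigma=-$, then $v$ is a row and $M_v$ is the adjacency matrix of a tree, so its spectrum is symmetric. For either sign, we obtain a unit vector $x_v$ with $\sigma x_v^\top\hat Bx_v\ge\eta(v)-2\varepsilon\Lambda$. These vectors live on different trees, so they are orthogonal and $\hat B$ does not couple them. This proves (4.9) when $\eta_j^\sigma>z_*+\varepsilon\Lambda$.

**Step 3 (The edge of the bulk).** Suppose that $\eta_j^\sigma\le z_*+\varepsilon\Lambda$. Take $a,t$ from Lemma 1(b), and $R\ge t$. By Lemma 2(a), balls of bounded radius contain $n^{o(1)}$ rows. We can thus choose greedily $j$ rows of $\mathcal C_a$ that satisfy Lemma 2(e) and are at mutual distance greater than $4R+4$.

Build $M_v$ around each of them, without pruning. Now (4.10) applies to the root too, and forces $\lambda_1(M_v)\ge q(1-\varepsilon)z_*$. The span of the corresponding vectors satisfies (4.9).

### 4.5 Conclusion

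Equations (4.2), (4.8) and (4.9) prove the statements about $W$. Since $\mathbb E\|XP^\top\|_F^2\le n^2n_2p^3=d\mu$, we have
$$\|B-\mathbb EB-W\|\le2\|XP^\top\|_F=O_P(\sqrt{d\mu}).\tag{4.11}$$
This proves the statement about $B-\mathbb EB$.

Let $Q$ be the orthogonal projection onto the row space of $P$. Then
$$AA^\top=XX^\top+AQA^\top-XQX^\top.$$
We have $\mathbb E\|XQ\|_F^2\le r\mu$, and the diagonals of $AA^\top$ and $XX^\top$ differ by at most $Cd/n$. Hence $\|B-W-AQA^\top\|=o_P(\sqrt d)$. The matrix $AQA^\top$ is positive semidefinite of rank at most $r$. So, uniformly in $j$,
$$\lambda_{r+j}(B)\le\lambda_j(W)+o_P(\sqrt d),\qquad \lambda_j(-B)\le\lambda_j(-W)+o_P(\sqrt d).$$

The lower bound on $\lambda_j(-B)$ is (4.9). For $\lambda_{r+j}(B)$, let $u$ be a unit vector in the column space of $P$. Assumption 1 gives $\|P^\top u\|^2\gtrsim d$ and $\|u\|_\infty\lesssim n^{-1/2}$. By (4.11) and $\|W\|=o_P(d)$, w.h.p. we have $u^\top Bu\gtrsim d\gg\Lambda_+$ for all such $u$. For a unit vector $x\in\mathcal U_j$, Lemma 2(a) gives
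$$|x^\top u|+|x^\top Bu|\le Cd\,n^{-c'/2}.$$
Therefore (4.9) extends, with an error $o(1)$, to the direct sum of $\mathcal U_j$ and the column space of $P$. This sum has dimension $r+j$. Since $\varepsilon$ was arbitrary, Theorem 1 follows. $\square$

## 5 Asymptotics of the two edges

It remains to find the largest degrees. The next lemma is proved in Appendix A.

**Lemma 5.**

*(a) Let $x\gtrsim\sqrt d$ satisfy $x\log(x/\mu)/\log n\to s\in(0,\infty]$. W.h.p., the number of columns with $k_l\ge x$ is $n^{1-s+o(1)}$ if $s<1$, and zero if $s>1$.*

*(b) In the setting of Corollary 2, $\max_i\Delta_i/\bar d\to\tau$ in probability.*

### 5.1 Proof of Theorem 2

All locations are at least $z_*$, and $\eta(l)\ge k_l$ because $g(z)\ge1/z$. Along any subsequence with $k_*\ge\sqrt d$, Lemma 5(a) gives $\max_lk_l\ge k_*/2$ w.h.p. Together with (4.1) and Theorem 1, this proves part 1.

Suppose that $k_*/\sqrt d\to\infty$. The row locations are $O(\sqrt d)$. Lemmas 1(a) and 2(a) give $\eta(l)=k_l+o(k_*)$ uniformly in $l$. By Lemma 5(a), the $\lfloor n^s\rfloor$-th largest column degree is $(1-s+o_P(1))k_*$. This proves part 2.

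For fixed $s>0$ and large $n$, the definition of $k_*$ gives
$$k_*\le s\sqrt d\iff s\sqrt d\,\log\big(s\sqrt{n_2/n_1}\big)\ge\log n_1.\tag{5.1}$$
Part 3 follows from (5.1), part 1 and (4.11). $\square$

### 5.2 Proof of Corollary 1

Here $\mu\asymp(\log n)^{(1-a)/2}\to0$ and $n_2p\gg\log n$. The equation for $k_*$ gives $k_*=(\log n)^{1+o(1)}$. Hence $\log(k_*/\mu)=(\frac{a+1}2+o(1))\log\log n$. Apply parts 1 and 2 of Theorem 2, with $s=0$, and then (4.11). $\square$

### 5.3 Proof of Corollary 2

We have $\mu\to0$. For $x=\kappa\sqrt{\bar d}$ with $\kappa>0$ fixed, $x\log(x/\mu)/\log n\to\kappa\omega\sqrt\rho/2$. Lemma 5(a) therefore gives $\max_lk_l/\sqrt{\bar d}\to2/(\omega\sqrt\rho)$ in probability. Insert this and Lemma 5(b) into (2.2), and apply Theorem 1. Finally, $\tau\le2$ is equivalent to $\rho\ge1/(\log4-1)$. $\square$

## A Concentration inequalities for the degrees

We start with three estimates.

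**Column degrees.** We have $\mathbb P(k_l\ge x)\le(e\mu/x)^x$. Since $n_2\mu^2=nd$, for an integer $x\ge3$ we also have
$$\mathbb E\,\#\{l:k_l\ge x\}\le n_2\frac{\mu^x}{x!}\le nd\Big(\frac{e\mu}{x-2}\Big)^{x-2}.\tag{A.1}$$
For $x=(s+o(1))\Lambda_+$ with $s>0$ fixed, these two bounds are at most $n^{-s+o(1)}$ and $n^{1-s+o(1)}$. Indeed, $\Lambda_+/\mu\to\infty$ and $\Lambda_+\log(\Lambda_+/\mu)\ge\log n$.

**Joint deviations of rows.** Let $\mathcal I$ be a set of rows of fixed size, let $b\in[K]$, and put
$$Y_l=\sum_{i\in\mathcal I}A_{il}\sum_{j\in\mathcal C_b\setminus\{i\}}A_{jl}.$$
Let $Y$ be the sum of the $Y_l$ over all columns outside a given set of bounded size.

If column $l$ has $u$ ones in $\mathcal I$ and $k'$ ones elsewhere, then $Y_l\le u(k'+u-1)$. Let $|t|\le1/(1+\mu)$. The event $u=1$ contributes at most $C|\mathcal I|p\mu(1+\mu)$ to $\mathbb E[Y_l^2e^{|t|Y_l}]$. The event $u\ge2$ contributes at most $C_{|\mathcal I|}p^2(1+\mu)^2$, which is of smaller order. Hence, for large $n$,
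$$\log\mathbb Ee^{t(Y-\mathbb EY)}\le t^2\sum_l\mathbb E[Y_l^2e^{|t|Y_l}]\le Ct^2|\mathcal I|d(1+\mu).$$
Assumption 2 gives $d/(1+\mu)\gtrsim\log n$. Chernoff's bound thus yields
$$\mathbb P\big(|Y-\mathbb EY|\ge s|\mathcal I|d\big)\le2n^{-c_1\min(s,s^2)|\mathcal I|},\tag{A.2}$$
where $c_1>0$ does not depend on $s$ or $|\mathcal I|$.

**Small subgraphs.** Consider a fixed connected bipartite graph with $v_1$ rows, $v_2$ columns, $f$ edges and cycle rank $h$. Suppose that all its columns have degree at least $2$. Its expected number of copies is at most
$$n^{v_1}n_2^{v_2}p^f=n^{1-h}d^{v_2}\mu^{f-2v_2}\le n^{1-h+o(1)}.\tag{A.3}$$

*Proof of Lemma 2.* **(a)** Use (A.2) with $|\mathcal I|=1$ and $s$ large, Chernoff's bound with $n_2p\gtrsim\log n$, and (A.1) with $s=2$.

**(b)** Fix $t>0$ and let $k'\sim\mathrm{Bin}(n,p)$. For large $n$,
$$\log\mathbb E\exp\Big(t\sum_{l\text{ heavy}}A_{il}k_l\Big)\le n_2p\,e^{-\delta\sqrt d}\,\mathbb E\big[k'e^{(t+1)(k'+1)}\big]\le C_t\,d\,e^{C_t\mu-\delta\sqrt d}=o(1).$$
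The sum therefore exceeds $sd$ with probability at most $2e^{-tsd}$. For any fixed $s>0$, choose $t$ large and take a union bound over $i$.

**(c) and (e).** By (A.1) and (A.2), the expected number of marked vertices is at most $n^{1-2c_0}$ for some $c_0>0$. By (A.3), the expected number of cycles of bounded length is at most $n^{o(1)}$. By (a), a ball of bounded radius contains $n^{o(1)}$ rows. Both claims follow from Markov's inequality.

**(d)** Every vertex of $\mathcal F$ is within distance $2R+2$, in $\mathcal F$, of a marked vertex. A component with more than $J$ marked vertices therefore contains a tree of bounded size through $J$ of them, with marked leaves. A marked column has diverging degree, so we can extend this tree in the full graph until no leaf is a column. By (A.3), the expected number of trees of these shapes is at most $n^{1+o(1)}$.

Condition on the edges of one such tree, and choose the $J$ vertices that are to be marked.

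- Suppose that at least $J/2$ of them are columns. By independence, these are all heavy with probability at most $n^{-\delta J/2+o(1)}$.
- Otherwise, a set $\mathcal I$ of at least $J/(4K)$ rows must deviate for the same $b$ and in the same direction. On the event (a), the columns of the tree contribute $o(d)$ to $\sum_{i\in\mathcal I}\Delta_{ib}$. So the sum $Y$ over the other columns deviates from its mean by at least $\delta|\mathcal I|d/2$. This sum is independent of the conditioning, and (A.2) bounds the probability by $2n^{-c_1\delta^2J/(16K)}$.

There are boundedly many choices of the $J$ vertices, of $\mathcal I$ and of $b$. For large $J$, the union bound tends to zero.

It follows that the components have bounded diameter. A component with two cycles would then contain a connected subgraph of bounded size, with minimum degree at least $2$ and cycle rank $2$. This is excluded w.h.p. by (A.3). $\square$

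*Proof of Lemma 5.* **(a)** The upper bounds follow from (A.1). Let $s<1$, so that $\mu=o(x)$ and $x=o(\log n)$. We may round $x$ up to an integer. Choose $a,a'$ with $\Pi^0_{aa'}=1$. Each column of $\mathcal C'_{a'}$ has at least $x$ ones with probability at least
$$\binom{|\mathcal C_a|}xp^x(1-p)^n\ge\Big(\frac{\alpha_a\mu}{2x}\Big)^xe^{-2\mu}=n^{-s+o(1)}.$$
These columns are independent, and there are at least $n$ of them. Chebyshev's inequality gives the lower bound.

**(b)** Put $\psi(u)=u\log u-u+1$. Since $\mu\to0$, for fixed $t>0$ we have
$$\log\mathbb Ee^{t\Delta_i}\le\sum_lp_{il}\Big(\exp\Big((e^t-1)\sum_jp_{jl}\Big)-1\Big)=(1+o(1))\bar d(e^t-1).$$
Thus $\mathbb P(\Delta_i\ge u\bar d)\le n^{-\rho\psi(u)+o(1)}$ for $u>1$. A union bound handles every $u>\tau$.

For the lower bound, take a set $\mathcal I$ of $\lfloor n/\log n\rfloor$ rows of $\mathcal C_1$ and reveal all other rows. Call a column *occupied* if it has a one outside $\mathcal I$. W.h.p., each $\mathcal C'_{a'}$ contains $(1+o(1))\sum_{l\in\mathcal C'_{a'}}\sum_jp_{jl}$ occupied columns.

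For $i\in\mathcal I$, the degree $\Delta_i$ is at least the number of occupied columns adjacent to $i$. These numbers are conditionally independent. Each is a sum of at most $L$ independent binomial variables, with success probabilities at most $p=o(1/n)$ and total mean $(1+o(1))\bar d$. By Stirling's formula, each exceeds $u\bar d$ with probability at least $n^{-\rho\psi(u)+o(1)}$. For $1<u<\tau$ we have $\rho\psi(u)<1$, so w.h.p. one of them does. $\square$
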